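# The maximum norm is asymptotically the worst symmetric norm for level-triggered sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which norm performs worst in level-triggered sampling of an $n$-dimensional single integrator with standard Wiener noise, impulsive resets and quadratic cost. Performance is measured by the cost ratio $\rho$ to periodic control at the same sampling rate. Over all norms invariant under permutations and sign changes of the coordinates, the supremum of $\rho$ is $1+(\pi^2/6+o(1))/(\ln n)^2$ as $n\to\infty$. The maximum norm achieves this expansion. Another sequence of such norms achieves it if and only if, at equal rates and under the same noise, its inter-event time agrees with that of the maximum norm up to a relative error $o(1/\ln n)$ in probability. For $p$-norms, this happens exactly when $p/\ln n\to\infty$. Neither invariance can be dropped: for $n\ge2$, with only one of them or with none, $\rho$ ranges exactly over $[n/(n+2),(5n-4)/(3n))$. In particular, every norm outperforms periodic control if and only if $n\le2$.

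**Index terms:** Event-triggered control, sampled-data control, Brownian exit times, symmetric norms.

## I. Introduction

An event-based controller lets the state decide when to sample. In level-triggered sampling, it waits until a norm of the state reaches a threshold. The threshold sets the sampling rate, while the norm is often dictated by what the sensors can evaluate. It is therefore useful to know how much an unfavorable norm can cost.

For a scalar integrator, level-triggering has one third of the cost of periodic control at the same rate [1]. In higher dimensions, the best rule is known: it is Euclidean for isotropic noise and cost, and ellipsoidal in general [2], [3]. This rule is *consistent* in the sense of [4], meaning that it is never worse than periodic control at the same average rate.

Less is known about other norms. Simulations reported in [5] suggested that all $p$-norms perform equally. Meister and Allgöwer [6] disproved this by showing that the maximum norm is inconsistent in large dimensions, and they conjectured that performance worsens as $p>2$ increases. Their proof uses a Gumbel limit for the inter-event time. The same rule is studied for consensus in [7], where moment asymptotics are derived. These analyses rely on the inter-event time being a minimum of independent random variables, which is special to the maximum norm.

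Related work in probability concerns the norm of a single Gaussian vector. The order of its variance is known for $p$-norms [8], [9], and superconcentration bounds with unspecified constants hold for unconditional norms in a suitable position [10]. For Brownian exit times, [11] gives moment bounds and conjectures that the cube is extremal for a different, spectral functional.

In this work, we look for the worst norm. Within the class of all norms that have the symmetries of the $p$-norms, we prove that the loss found in [6] is asymptotically the largest possible, including its constant. We also determine all sequences of norms that attain it. The main idea is that waiting slightly longer multiplies the number of unusually large coordinates, so that an inequality from reliability theory [12], [13] can replace independence. We then find the exact range of the cost ratio in every dimension when the symmetries are removed.

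Section II states the problem and Section III contains the analysis. Section IV gives a closed-form example, and Section V concludes.

## II. Setup and Problem Formulation

As in [6], we consider

$$dx(t)=u(t)\,dt+dv(t),\qquad x(0)=0,\tag{1}$$

where $v$ is a standard Wiener process in $\mathbb R^n$, together with the cost

$$J=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\big[\|x(t)\|_2^2\big]\,dt.\tag{2}$$

The input resets the state to zero at each sampling instant and vanishes otherwise. We absorb the threshold into the triggering norm $\|\cdot\|$. The inter-event times are then independent copies of

$$\tau=\inf\{t>0:\|v(t)\|\ge1\},\tag{3}$$

which has finite moments of all orders.

Let $m=\mathbb E[\tau]$ and $Q=\mathbb E[\int_0^\tau\|v(t)\|_2^2\,dt]$. Then $J=Q/m$, and periodic control with period $m$ costs $nm/2$ [6, Lem. 1, Prop. 1]. We define the cost ratio and the relative variance by

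$$\rho=\frac{2Q}{nm^2},\qquad c^2=\frac{\mathbb V[\tau]}{m^2}.\tag{4}$$

By Brownian scaling, neither changes when the norm is multiplied by a constant. For $M_t=\max_{s\le t}\|v(s)\|$, scaling also gives

$$\mathbb P(M_t<r)=\mathbb P(\tau>t/r^2),\qquad\text{so that}\qquad\tau\overset d=M_1^{-2}.\tag{5}$$

The minimum of $\rho$ is $n/(n+2)$, attained by the Euclidean norm [2, Paper II], [6, Prop. 2].

We call a norm *symmetric* if it is invariant under all permutations and all sign changes of the coordinates. Examples are the $p$-norms, Orlicz norms, and the sum of the $j$ largest absolute coordinates.

**Problem 1.** How large can $\rho$ be for a symmetric norm, which norms are worst, and what changes without symmetry?

## III. Performance Analysis

We first relate the cost ratio to the variance of the inter-event time. We then treat symmetric norms, followed by arbitrary norms.

### A. Preliminaries

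**Lemma 1.** Let $N_t=\|v(t)\|_2^2-nt=2\int_0^tv^\top dv$. For every norm,

$$\rho=1+c^2+\frac{2}{nm^2}\,\mathbb E[(\tau-m)N_\tau].\tag{6}$$

In particular, $|\rho-1-c^2|\le c\sqrt{8\rho/n}$.

*Proof.* We have $\mathbb E[N_\tau]=0$ and $\mathbb E[N_\tau^2]=4Q$. Itô's formula gives $\mathbb E[\tau\|v(\tau)\|_2^2]=Q+n\mathbb E[\tau^2]/2$. The left side also equals $n\mathbb E[\tau^2]+\mathbb E[\tau N_\tau]$. Solving for $Q$ yields (6), and the Cauchy–Schwarz inequality yields the bound. ∎

The next lemma is a form of the increasing failure rate average property of monotone systems [12], [13]. We write $\Pi_\nu$ for a Poisson process with finite intensity measure $\nu$.

**Lemma 2.** Let $D$ be a measurable family of finite point configurations that is closed under deleting points. If $\lambda\ge1$ and $\tilde\nu\ge\lambda\nu$, then
$$\mathbb P(\Pi_{\tilde\nu}\in D)\le\mathbb P(\Pi_\nu\in D)^\lambda.$$

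*Proof.* By monotonicity and approximation of $\lambda$ from below, we may assume $\tilde\nu=\lambda\nu$ and $\lambda=l/r$ with integers $l\ge r$. Write $\Pi_{\tilde\nu}$ as the union of $l$ independent copies of $\Pi_{\nu/r}$, arranged in a cycle. Let $f_i$ indicate that the union of $r$ consecutive copies, starting at the $i$th, lies in $D$. If $\Pi_{\tilde\nu}\in D$, then all $f_i$ equal one.

Finner's inequality [14] states that $\mathbb E[\prod_if_i]\le\prod_i\mathbb E[f_i^r]^{1/r}$ for nonnegative functions of independent variables, provided each variable enters at most $r$ of the functions. Here the right side is $\mathbb P(\Pi_\nu\in D)^{l/r}$. ∎

### B. Symmetric Norm Triggering

Throughout this subsection, $n$ is sufficiently large, and constants $C$ depend neither on $n$ nor on the norm. We set
$$L=\ln n,\qquad k=\lceil L^9\rceil,\qquad w=L^{-1/2},\qquad\delta=\exp(-L^{1/5}).$$
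A statement holds *typically* if it fails with probability at most $C\delta$.

Let $x_1^*\ge\dots\ge x_n^*$ be the ordered absolute coordinates of $x$, and let $\mathbf 1$ be the all-ones vector. A symmetric norm is nondecreasing in each $|x_i|$ and satisfies $\|x\|=\|x^*\|$. Averaging over permutations shows that $\|x\|\ge\|\mathbf 1\|\,\|x\|_1/n$.

Let $\Psi(r)=\mathbb P(|v_1(1)|>r)$, and define
$$q_j=\Psi^{-1}(j/n),\qquad q=(q_1,\dots,q_n),\qquad\bar q=(0,\dots,0,q_{k+1},\dots,q_n).$$
Since $\|\bar q\|_1/n\to\int_0^1\Psi^{-1}=\sqrt{2/\pi}$, we have

$$\|\mathbf 1\|\le2\|\bar q\|\le2\|q\|.\tag{7}$$

The Gaussian tail asymptotics give $q_1^2\sim q_k^2\sim2L$ and, for each fixed $y\in\mathbb R$,

$$\frac nj\,\Psi\big(e^{y/(2L)}q_j\big)\to e^{-y}\qquad\text{uniformly in }j\le k.\tag{8}$$

As in the static problem [9], only the largest coordinates fluctuate appreciably.

**Lemma 3.** For every symmetric norm, the following hold.

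(a) For $R\ge1$, with probability at least $1-Ce^{-R/2}$,
$$|v_j^*(1)-q_j|\le\begin{cases}2Rq_j/L,&j\le k,\\ 2RL^{-9/4},&j>k,\end{cases}$$
and hence, by (7), $\big|\|v(1)\|-\|q\|\big|\le CR\|q\|/L$.

(b) Typically, $|v_j^*(s)-\sqrt s\,q_j|\le CL^{-2}$ for all $j>k$ and all $s\in[1/2,2]$.

(c) Typically, $M_{1-w}\le\|v(1)\|$.

*Proof.* See Appendix A. ∎

We can now prove the central estimate.

**Proposition 1.** Fix $\beta\in(0,1)$. There are $C$ and $n_0$, depending only on $\beta$, such that for every symmetric norm in dimension $n\ge n_0$, the variable $X=L\ln\tau$ satisfies

$$\mathbb P(X>x+y)\le\big(\mathbb P(X>x)+C\delta\big)^{\exp(\beta y)}+C\delta\tag{9}$$

for all $x\in\mathbb R$ and $L^{-1/2}\le y\le L^{1/2}$.

*Proof.* Put $\alpha=\beta^{1/3}$, $\theta=\alpha y/L\le w$, $t_0=1-w$ and $I=[t_0,1]$. For $\sigma\in\{0,\theta\}$, let $\xi_\sigma$ be the configuration of the $n$ paths $s\mapsto v_i(s+\sigma)$, $s\in I$. These paths are independent with a common law $\mu_\sigma$.

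*Step 1: Freezing the small coordinates.* For a finite configuration $\eta$ of continuous paths on $I$, let $\eta_j^*(s)$ be the $j$th largest absolute value at time $s$. It is zero if there are fewer than $j$ paths. Define
$$F(\eta)=\max_{s\in I}\big\|\big(\eta_1^*(s),\dots,\eta_k^*(s),\sqrt s\,q_{k+1},\dots,\sqrt s\,q_n\big)\big\|.$$
Adding paths cannot decrease $F$, and $F\ge\|\bar q\|\ge\|\mathbf 1\|/2$. Hence Lemma 3(b) and (c) show that typically

$$M_1\le\kappa F(\xi_0),\qquad F(\xi_\theta)\le\kappa M_{1+\theta},\qquad\text{where }\kappa=\exp(CL^{-2}).\tag{10}$$

The second inequality also uses $\sqrt s\le\sqrt{s+\theta}$.

*Step 2: Poisson approximation.* Let $H$ be the set of paths $\omega$ with $\omega(t_0)^2\ge2\alpha L$. By Lemma 3(a) with $R=L^{1/4}$, typically $k$ paths of $\xi_\sigma$ start with modulus at least $(1-o(1))\sqrt{2L}$. The probability that some path moves further than $L^{1/3}$ from its starting point is at most $2n\exp(-L^{7/6}/2)$. Typically, therefore, the $k$ largest values at all times belong to paths in $H$, so that $F(\xi_\sigma)=F(\xi_\sigma\cap H)$.

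The number of paths in $H$ is binomial with success probability $\mu_\sigma(H)\le n^{-\alpha}$. The total variation distance between a binomial law and the Poisson law with the same mean is at most the success probability [15]. Thus the laws of $F(\xi_\sigma)$ and $F(\Pi_{\nu_\sigma})$, where $\nu_\sigma=n\mu_\sigma|_H$, are within total variation distance $C\delta$.

*Step 3: Waiting multiplies the intensity.* The laws $\mu_0$ and $\mu_\theta$ differ only in the variance of the starting point. On $H$, using $1/2\le t_0\le t_0+\theta\le1$, we obtain
$$\frac{d\mu_\theta}{d\mu_0}(\omega)=\sqrt{\frac{t_0}{t_0+\theta}}\exp\Big(\frac{\theta\,\omega(t_0)^2}{2t_0(t_0+\theta)}\Big)\ge e^{(\alpha L-1)\theta}\ge e^{\beta y}.$$
Hence $\nu_\theta\ge e^{\beta y}\nu_0$. We apply Lemma 2 to $D=\{F<\kappa r\}$. With Steps 1 and 2, this gives, for every $r>0$,
$$\mathbb P(M_{1+\theta}<r)\le\big(\mathbb P(M_1<\kappa^2r)+C\delta\big)^{\exp(\beta y)}+C\delta.$$
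Choose $r$ such that $\kappa^{-4}r^{-2}=e^{x/L}$. Since $y\ge L^{-1/2}$, we have $(1+\theta)\kappa^4\le e^{y/L}$ for large $n$. Now (5) yields (9). ∎

Let $G$ be a Gumbel variable with $\mathbb P(G>z)=\exp(-e^z)$, so that $\mathbb V[G]=\pi^2/6$. In the limit, (9) says that no symmetric norm produces a more dispersed law than this one.

**Proposition 2.** For each $n$, take a symmetric norm on $\mathbb R^n$, scaled so that $\mathbb E[\tau]=1$. Then $Z_n=L(\tau-1)$ has bounded fourth moments. Every subsequential weak limit of $Z_n$ has the law of $\psi(G)$ for some nondecreasing 1-Lipschitz function $\psi$.

*Proof.* See Appendix B. ∎

**Theorem 1.** As $n\to\infty$,

$$\sup_{\text{symmetric norms on }\mathbb R^n}\rho=1+\frac{\pi^2/6+o(1)}{(\ln n)^2},\tag{11}$$

and the cost ratio of the maximum norm has the same expansion.

*Proof.* Take any sequence as in Proposition 2. Since $L^2c^2=\mathbb V[Z_n]$ is bounded, Lemma 1 shows first that $\rho$ is bounded and then that
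$$L^2(\rho-1)=\mathbb V[Z_n]+o(1).$$
Along a weakly convergent subsequence, the fourth-moment bound gives
$$\mathbb V[Z_n]\to\mathbb V[\psi(G)]=\tfrac12\mathbb E\big[(\psi(G)-\psi(\tilde G))^2\big]\le\frac{\pi^2}6,$$
where $\tilde G$ is an independent copy of $G$. This proves the upper bound in (11).

Equality holds exactly when $\psi$ is a translation. The limit has mean zero, and $X_n=L\ln\tau$ satisfies $X_n-Z_n\to0$ in probability. Consequently,

$$L^2(\rho-1)\to\frac{\pi^2}6\quad\text{if and only if}\quad X_n\Rightarrow G-\mathbb E[G].\tag{12}$$

Since $X_n$ is tight, (12) applies whenever $X_n-d_n\Rightarrow G$ for some constants $d_n$.

For the maximum norm, this is the Gumbel limit used in [6]. We record it in a form needed below. Let $b_i=\max_{s\le1}|v_i(s)|$. The reflection principle gives $\mathbb P(b_i>r)\sim2\Psi(r)$ as $r\to\infty$. By (8), the variable $U_n^\infty=2L\ln(\max_ib_i/q_1)$ satisfies

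$$\mathbb P(U_n^\infty\le y)\to\exp(-2e^{-y}).\tag{13}$$

By (5), $X_n$ has the law of $-U_n^\infty$ up to an additive constant, which completes the proof. ∎

**Remark 1.** For a symmetric norm, $\mathbb E[\int_0^\tau vv^\top dt]$ is a multiple of the identity. Thus $\rho$ is unchanged if the running cost is replaced by $x^\top Wx$ with any nonzero $W\succeq0$. Theorem 1 therefore also covers the Laplacian cost of [7].

We call a sequence of symmetric norms *extremal* if $L^2(\rho-1)\to\pi^2/6$. To identify these sequences, we examine how a norm responds to a single large coordinate. Define
$$U_n=2L\ln\frac{M_1}{\|q\|},\qquad\zeta_n(y)=2L\ln\frac{\|(e^{y/(2L)}q_1,q_2,\dots,q_n)\|}{\|q\|}.$$
By monotonicity and homogeneity of the norm, $\zeta_n$ is nondecreasing and 1-Lipschitz, with $\zeta_n(0)=0$.

**Lemma 4.** For any sequence of symmetric norms, $U_n$ is tight. Consider a subsequence along which $(U_n,U_n^\infty)\Rightarrow(U,U^\infty)$ and $\zeta_n\to\zeta$ locally uniformly. Then

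$$\mathbb P\big(U>y+\zeta(U^\infty-y)\big)\le Ce^{-2y}\qquad\text{for }y\ge3,\tag{14}$$

$$\mathbb P\big(U<-y+\zeta(U^\infty+y)\big)\to0\qquad\text{as }y\to\infty.\tag{15}$$

*Proof.* See Appendix C. ∎

**Theorem 2.** (a) Consider a sequence of symmetric norms with inter-event times $\tau$. Let $\tau_\infty$ be the inter-event time of the maximum norm under the same noise, with thresholds chosen so that $\mathbb E[\tau]=\mathbb E[\tau_\infty]=1$. The sequence is extremal if and only if $(\ln n)(\tau-\tau_\infty)\to0$ in probability.

(b) The norms $\|\cdot\|_{p_n}$ with $p_n\in[1,\infty]$ are extremal if and only if $p_n/\ln n\to\infty$.

*Proof.* (a) Sufficiency follows from (12). For necessity, it is enough to argue along subsequences as in Lemma 4, since every subsequence contains one. By (5), (12) and (13), there is a constant $d$ with $U\overset d=U^\infty+d$. For any $R\in\mathbb R$, (14) gives
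$$\mathbb P\big(U>y+\zeta(R)\big)\le\mathbb P(U^\infty>y+R)+Ce^{-2y}.$$
Multiplying by $e^y$ and letting $y\to\infty$ yields $2e^{d-\zeta(R)}\le2e^{-R}$, that is,

$$\zeta(R)\ge R+d\qquad\text{for all }R.\tag{16}$$

By (15) and (16), $U\ge U^\infty+d$ almost surely. The two sides have the same law, so $U=U^\infty+d$ almost surely.

Let $M_t^\infty$ be the running maximum for the rescaled maximum norm. We have shown that $2L\ln M_1-2L\ln M_1^\infty$ is deterministic up to a term that vanishes in probability. By (5) and (12), the two terms have the same continuous limit law. Their difference therefore tends to zero in probability.

By Brownian scaling, for each fixed $x$, the probability that exactly one of $L\ln\tau$ and $L\ln\tau_\infty$ exceeds $x$ tends to zero. Both sequences are tight, so their difference tends to zero in probability. The same then holds for $L(\tau-\tau_\infty)$.

(b) Suppose that the sequence is extremal and that $p_n\le aL$ along a subsequence, which we refine as in (a). From $U=U^\infty+d$ and (15), there is an $R_0$ with $\zeta(R_0)\le R_0+d$. Since $\zeta$ is 1-Lipschitz, (16) forces $\zeta(R)=R+d$ for all $R\ge R_0$.

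On the other hand, (8) gives $q_2\ge e^{-1/(2L)}q_1$ for large $n$. Hence, for $R\ge0$,
$$\frac{d\zeta_n}{dR}\le\frac1{1+e^{-p_nR/(2L)}(q_2/q_1)^{p_n}}\le\frac1{1+e^{-a(R+1)/2}}.$$
Thus $\zeta$ cannot have slope one on a half-line, a contradiction.

Conversely, let $p_n/L\to\infty$ and put $r=4L$. Write $M^{(p)}$ for $M_1$ under the $p$-norm. Interpolation between the $r$-norm and the maximum norm gives

$$0\le L\ln\frac{M^{(p_n)}}{M^{(\infty)}}\le\frac r{p_n}\,L\ln\frac{M^{(r)}}{M^{(\infty)}}.\tag{17}$$

The function $\Psi(z)e^{z^2/2}=\sqrt{2/\pi}\int_0^\infty e^{-zt-t^2/2}dt$ is decreasing, log-convex and equal to one at zero. Therefore $-z^{-2}\ln\Psi(z)$ is nonincreasing, and
$$(q_j/q_1)^2\le\frac{\ln(n/j)}L\le j^{-1/L}.$$
It follows that $\|q\|_r^r\le q_1^r\sum_jj^{-2}$, so $L\ln(\|q\|_r/q_1)$ is bounded. By the tightness in Lemma 4, the right side of (17) tends to zero in probability. Extremality now follows from (5), (12) and (13). ∎

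**Remark 2.** The conjecture in [6] predicts that $p=\infty$ is the worst exponent in $[2,\infty]$. Theorem 1 confirms this for the leading term of $\rho-1$, uniformly over $p\in[1,\infty]$. It does not establish monotonicity in $p$, or extremality of the maximum norm at a fixed $n$.

### C. Arbitrary Norm Triggering

We now drop symmetry and fix $n\ge2$. Let $K$ be the open unit ball of the norm, and let $g(x)$ be the expected exit time from $K$ when starting at $x$. This function is smooth in $K$, continuous on $\overline K$, zero on $\partial K$, and solves $\Delta g=-2$.

On every bounded convex domain, $\sqrt g$ is concave [16]. Since $g$ is even, its maximum is $g(0)=m$, and $\nabla g$ vanishes exactly where $g=m$.

**Lemma 5.** At every $x\in K$ with $g(x)<m$,

$$\|\nabla g(x)\|_2^2<-2x^\top\nabla g(x),\qquad\|\nabla g(x)\|_2^2\le4(m-g(x)).\tag{18}$$

*Proof.* See Appendix D. ∎

The second inequality is the classical Payne–Sperb estimate [17]. The first one produces the exact dependence on $n$ in the next result.

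**Theorem 3.** For $n\ge2$, every norm satisfies

$$\rho<1+\Big(1-\frac2n\Big)c^2\le\frac{5n-4}{3n}.\tag{19}$$

The set of attainable ratios is exactly $[n/(n+2),(5n-4)/(3n))$. It stays the same if the norm is required to be invariant under sign changes alone, or under permutations alone.

*Proof.* By (18), $\nabla g$ is bounded. Itô's formula, localized inside $K$, gives $\tau-m=\int_0^\tau\nabla g(v)^\top dv$. The process spends positive time in $\{g<m\}$, so the first inequality in (18) yields
$$\mathbb E[(\tau-m)N_\tau]=2\,\mathbb E\Big[\int_0^\tau v^\top\nabla g(v)\,dt\Big]<-\mathbb E\Big[\int_0^\tau\|\nabla g(v)\|_2^2\,dt\Big]=-\mathbb V[\tau].$$
Inserting this into (6) proves the first inequality in (19).

The Markov property gives $\mathbb E[\int_0^\tau g(v)\,dt]=\mathbb E[\int_0^\tau(\tau-t)\,dt]=\mathbb E[\tau^2]/2$. The second inequality in (18) therefore implies
$$\mathbb V[\tau]\le4m^2-2\mathbb E[\tau^2]=2m^2-2\mathbb V[\tau].$$
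Thus $c^2\le2/3$, which proves (19). The lower bound $n/(n+2)$ was recalled in Section II. Section IV shows that every value in the interval is attained under either restriction. ∎

The upper endpoint equals one for $n=2$ and exceeds one for $n\ge3$. Since $\rho=1/3$ for $n=1$, every norm is consistent if and only if $n\le2$.

## IV. Example

Ellipsoidal rules can be evaluated exactly, as is known for the optimal rules in [2], [3]. Let $\|x\|^2=\sum_i\gamma_ix_i^2$ with $\gamma_i>0$ and $\sum_i\gamma_i=1$. Then $g(x)=1-\|x\|^2$ and $m=1$. Put
$$Q_i=\mathbb E\Big[\int_0^\tau v_i^2\,dt\Big],\qquad A=\mathbb E\Big[\int_0^\tau g(v)\,dt\Big]=1-\sum_i\gamma_iQ_i.$$
Dynkin's formula for $x_i^2g(x)$ gives $A=(1+4\gamma_i)Q_i$. Solving these equations, we obtain

$$\rho=\frac{8S}{n(n+4-S)},\qquad S=\sum_{i=1}^n\frac1{1+4\gamma_i}.\tag{20}$$

Take $\gamma$ proportional to $(a,1,\dots,1)$. At $a=1$, (20) equals $n/(n+2)$. As $a\to\infty$, we have $S\to n-4/5$ and $\rho\to(5n-4)/(3n)$. By continuity, all intermediate values occur.

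These norms are invariant under sign changes. Rotating the first axis onto $\mathbf 1$ leaves $\rho$ unchanged and makes them invariant under permutations. This completes the proof of Theorem 3.

For instance, the rule
$$x_1^2+x_2^2+x_3^2+8(x_1+x_2+x_3)^2\ge1$$
corresponds to $n=3$ and $a=25$, and has $\rho=2565/2483\approx1.033$. It is already inconsistent in dimension three. In the simulations of [6], the maximum norm becomes inconsistent only near $n=40$.

## V. Conclusion

For the standard single-integrator setup, the maximum norm has asymptotically the largest excess cost among symmetric norms. Any other extremal sequence reproduces its inter-event time on the scale of the fluctuations. In particular, the worst relative loss of a symmetric norm against periodic control vanishes as the dimension grows. If either symmetry is dropped, the supremum of the cost ratio is $(5n-4)/(3n)$, and inconsistency begins in dimension three.

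It remains open whether the maximum norm is the worst symmetric norm in each fixed dimension. The monotonicity conjecture of [6] is not settled here either.

## Appendix

### A. Proof of Lemma 3

(a) We use Rényi's representation of order statistics, as in [18]. Since $\Psi$ is log-concave, $\phi(y)=\Psi^{-1}(e^{-y})$ is increasing and concave, with $\phi(0)=0$ and $\phi'(0)=\sqrt{\pi/2}<2$. We have $q_j=\phi(y_j)$ with $y_j=\ln(n/j)$. Moreover, $v_j^*(1)=\phi(Y_j)$, where $Y_j\overset d=\sum_{i=j}^nE_i/i$ for independent standard exponential variables $E_i$.

We use three elementary bounds: $|\mathbb E[Y_j]-y_j|\le1/j$, $\sum_{i\ge j}i^{-2}\le2/j$, and $\ln\mathbb E[e^{s(E_i-1)}]\le s^2$ for $|s|\le1/2$. Together they give
$$\mathbb E\big[\exp\big(\pm\tfrac12\sqrt j\,(Y_j-y_j)\big)\big]\le e.$$
Hence $|Y_j-y_j|\le Rj^{-1/4}$ for all $j$, except with probability at most $2e\sum_je^{-Rj^{1/4}/2}\le Ce^{-R/2}$.

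For $j>k$, the claim follows because $\phi$ is 2-Lipschitz. For $j\le k$, concavity gives $|\phi(Y_j)/\phi(y_j)-1|\le|Y_j/y_j-1|\le2R/L$.

(b) Apply (a) with $R=L^{1/4}$, after scaling, on a grid of mesh $L^{-6}$ in $[1/2,2]$. The total failure probability is at most $CL^6e^{-L^{1/4}/2}\le C\delta$. The probability that some coordinate moves by more than $L^{-2}$ from the start of some grid cell is at most $CnL^6e^{-L^2/2}$. The claim follows because $x\mapsto x^*$ is 1-Lipschitz in the maximum norm and $q_j\le C\sqrt L$.

(c) Let $r=(1-w/4)\|q\|$. By (a) with $R=L^{1/4}$, and since $L^{-3/4}=o(w)$, typically $\|v(1-w)\|\le r\le\|v(1)\|$. Lévy's inequality $\mathbb P(M_t>r)\le2\mathbb P(\|v(t)\|>r)$ finishes the proof. ∎

### B. Proof of Proposition 2

First scale the norm so that $1$ is a median of $\tau$, and take $\beta=1/2$. Applying (9) with $x=0$ and with $x=-1-y$ gives, for $1\le y\le\sqrt L$,
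$$\mathbb P(X>y)\le(2/3)^{\exp(y/2)}+C\delta,\qquad\mathbb P(X>-1-y)+C\delta\ge3^{-\exp(-y/2)}.$$
Thus $\mathbb P(|X|>y)\le C(e^{-y/2}+\delta)$ for $0\le y\le\sqrt L$.

On $\{|X|\le\sqrt L\}$, we have $L|\tau-1|\le2|X|$. This event contributes at most $C+C\delta L^2$ to $\mathbb E[L^4(\tau-1)^4]$.

If $\|v\|<1$ throughout an interval of length four, then all increments from the start of that interval have norm below two. By (5), the latter event has probability $\mathbb P(\tau>1)\le1/2$. Independence of increments gives $\mathbb P(\tau>4j)\le2^{-j}$, so $\mathbb E[\tau^8]\le C$. By the Cauchy–Schwarz inequality, $\{|X|>\sqrt L\}$ contributes at most $CL^4\sqrt\delta\to0$.

Hence $L(\tau-1)$ has bounded fourth moments. In particular $m=1+O(1/L)$, so the bound persists after rescaling to $m=1$.

Now let $Z_n\Rightarrow Z$ along a subsequence, and put $T(x)=\mathbb P(Z>x)$. Then also $L\ln\tau\Rightarrow Z$. In (9), let $n\to\infty$ and then $\beta\uparrow1$. We obtain
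$$T(x+y)\le T(x)^{\exp(y)},\qquad y>0,$$
first at continuity points and then everywhere by right-continuity.

The right-continuous function $\Lambda=\ln(-\ln T)$, with values in $[-\infty,\infty]$, therefore satisfies $\Lambda(x+y)\ge\Lambda(x)+y$. Its generalized inverse $\psi(z)=\inf\{x:\Lambda(x)\ge z\}$ is finite, nondecreasing and 1-Lipschitz. Finally, $\mathbb P(\psi(G)>x)=\mathbb P(G>\Lambda(x))=T(x)$. ∎

### C. Proof of Lemma 4

Tightness follows from Lemma 3(a), the bound $M_1\ge\|v(1)\|$, and Lévy's inequality. Below, we write $q[y]=(e^{y/(2L)}q_1,q_2,\dots,q_n)$, and vector inequalities are coordinatewise.

*Proof of (14).* Fix $y\ge3$, and let $b_j^*$ be the $j$th largest of the coordinate maxima $b_i$. We have $\mathbb P(b_i>r)\le2\Psi(r)$. By (8), for large $n$ and all $j\le k$,
$$\mathbb P\big(b_j^*>e^{y/(2L)}q_j\big)\le\frac{(3je^{-y})^j}{j!}\le(3e^{1-y})^j.$$
The sum over $2\le j\le k$ is at most $Ce^{-2y}$. Outside these events, Lemma 3(b) typically gives
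$$v^*(s)\le e^{y/(2L)}\,q[U_n^\infty-y]+CL^{-2}\mathbf 1\qquad\text{for all }s\in[1-w,1].$$
By Lemma 3(c) and (7), it follows that $U_n\le y+\zeta_n(U_n^\infty-y)+C/L$. Passing to the limit proves (14).

*Proof of (15).* Let $s_i\in(0,1]$ be the first time at which $|v_i|$ attains $b_i$, and let $\ell$ be the index of the largest $b_i$. Fix $R\ge1$. By Brownian scaling,
$$\mathbb P\big(s_\ell\le e^{-2R/L}\big)\le\mathbb P(U_n^\infty\le-R)+\mathbb P(U_n^\infty>R).$$

For each $i$, form a vector $\Gamma^i$ from $v(s_i)/\sqrt{s_i}$ by replacing the $i$th entry with an independent standard normal variable. Then $\Gamma^i$ is a standard Gaussian vector independent of $v_i$. The $\ell$th entry of $v(s_\ell)$ has the largest modulus, so $v_j^*(s_\ell)\ge\sqrt{s_\ell}\,(\Gamma^\ell)_j^*$ for $j\ge2$.

Consider the event that $U_n^\infty>-R$ and
$$v_j^*(s_\ell)<(1-8R/L)\sqrt{s_\ell}\,q_j\qquad\text{for some }2\le j\le k.$$
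We take a union bound over the possible values of $\ell$, and apply Lemma 3(a) with $4R$ in place of $R$. By (8), for large $n$ the probability of this event is at most
$$n\,\mathbb P\big(b_1>e^{-R/(2L)}q_1\big)\,Ce^{-2R}\le Ce^{-R}.$$

Now set $y=20R$. Outside the exceptional events above, Lemma 3(b) typically gives, for large $n$,
$$v^*(s_\ell)\ge e^{-y/(2L)}\,q[U_n^\infty+y]-CL^{-2}\mathbf 1.$$
By (7), this implies $U_n\ge-y+\zeta_n(U_n^\infty+y)-C/L$. The probability in (15) is therefore at most $2\mathbb P(|U^\infty|\ge R)+Ce^{-R}$, which tends to zero. ∎

### D. Proof of Lemma 5

Put $e=-\nabla g(x)/\|\nabla g(x)\|_2$ and $a=e^\top x$. The set $D=\{g>g(x)\}$ is convex, bounded and centrally symmetric. Its boundary is smooth, with outer normal $e$ at $x$. Hence $a>0$, and $D$ lies in the slab $|e^\top z|\le a$. We compare $g$ with the expected exit time from this slab by setting
$$f(z)=a^2-(e^\top z)^2-g(z)+g(x).$$
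The function $f$ is harmonic, nonnegative on $\partial D$, and zero at $x$. It is positive at the boundary points orthogonal to $e$, which exist because $n\ge2$. Hopf's lemma gives
$$0>e^\top\nabla f(x)=-2a+\|\nabla g(x)\|_2.$$
Multiplying by $\|\nabla g(x)\|_2$ proves the first inequality.

For the second, concavity of $\sqrt g$ implies that second derivatives of $g$ in directions orthogonal to $\nabla g$ are nonpositive. Since $\Delta g=-2$, we get $e^\top\nabla^2g\,e\ge-2$ wherever $\nabla g\ne0$. Along the flow $\dot z=\nabla g(z)$ starting at $x$,
$$\frac d{dt}\big(\|\nabla g\|_2^2+4g\big)=2\big(e^\top\nabla^2g\,e+2\big)\|\nabla g\|_2^2\ge0,$$
where $e$ is evaluated at $z(t)$. The flow stays in $\overline D$, and $\int_0^\infty\|\nabla g(z(t))\|_2^2\,dt\le m$. Thus $\nabla g(z(t))\to0$ along a sequence of times, and $\|\nabla g(x)\|_2^2+4g(x)\le4m$. ∎
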